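# Sharing the Teacher's Coefficients: A Short Proof of the Crossmodal Distillation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Crossmodal knowledge distillation (KD) trains a student on one modality to imitate a teacher that sees another. Xue, Gao, Ren and Zhao support their modality focusing hypothesis with a theorem on linear classifiers: when the two modalities have nearby Gram matrices, gradient flow reaches a small distillation loss. We give a short, self-contained proof. We write the teacher as a linear combination of its training inputs and compare the trained student with the same combination of the student's inputs. The rest uses only convexity and $\ln y\le y-1$. No projection estimate, extremal calculation or strong convexity is needed. The argument also gives a bound with no factor of the sample size and an optimal constant.

## 1 Introduction

In KD, a student is fitted to the class probabilities predicted by a teacher (Hinton et al., 2015). When the two models receive different modalities, the teacher may use information that the student cannot see. The modality focusing hypothesis of Xue et al. (2023) proposes that transfer depends on the proportion $\gamma$ of decisive features that the modalities share. Their Theorem 1 bounds the final training loss of a linear student by a quantity that vanishes as $\gamma\to1$.

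The original proof has three technical parts. It estimates a least-squares residual through a matrix identity, maximizes a binary KL divergence over two variables, and adapts a convergence analysis of Phuong & Lampert (2019) based on restricted strong convexity. Are these parts necessary? We show that all three can be avoided. Our contributions are:

- We prove the theorem with its original bound, for every initialization, without importing any lemma.
- We show that the student's data need no rank or conditioning assumption, and that the factor $\lambda^{1.5}(\lambda^2+1)$ in the bound can be reduced to $\sqrt\lambda$.
- We derive a sharp quadratic bound, and show that the scale of the teacher, which the original proof normalizes, has to be controlled.

## 2 Related Work

### 2.1 Unimodal KD

Phuong & Lampert (2019) study gradient flow when a linear teacher and student share their inputs. They establish strong convexity along the span of the data on sublevel sets, bound the loss by the squared gradient, and deduce exponential convergence. We use their training model, but none of these estimates.

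### 2.2 Crossmodal KD

The closest work is Xue et al. (2023). The theorem is theirs, as is the plan of exhibiting one good student and showing that training does at least as well. Later analyses concern contrastive distillation (Lin et al., 2024), unpaired data (Tran et al., 2026), and the gain from distillation under squared loss (Jo & Um, 2026). These address different statements, and we know of no earlier proof of the theorem besides the original.

### 2.3 Kernel Methods and Convex Inequalities

Our tools are classical. Expanding a predictor in the training inputs is the dual representation of kernel methods. Cortes et al. (2010) use it to control predictions when a kernel matrix is perturbed.

The scalar inequality in Lemma 1 below is the upper bound in Lemma 1 of Xue et al. It is a form of the reverse arithmetic–geometric mean inequality with Specht's ratio (Specht, 1960; Tominaga, 2002), and it also occurs in differential privacy (Dong et al., 2019). Proving such inequalities with a tangent line is familiar from the Mond–Pečarić method (Furuta et al., 2005).

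Tracking the distance from a convex gradient flow to a fixed point is also standard (see Bruck, 1975). Our contribution is to apply these ideas to this theorem, and we prove everything we use from them.

## 3 On the Loss of Linear Crossmodal KD

We begin with the setting of Xue et al., whose theorem takes the maps from features to inputs to be identities. The $n$ teacher inputs are the columns of $A=\mathbf Z^a\in\mathbb R^{d_a\times n}$. The paired student inputs are the columns of $B=\mathbf Z^b\in\mathbb R^{d_b\times n}$. Norms are Euclidean for vectors and spectral for matrices.

Let $\sigma(z)=1/(1+e^{-z})$. For a teacher logit $a$ and a student logit $b$, put $p=\sigma(a)$. The KL divergence between the two predictions is

$$
\begin{aligned}
\ell(b,a)&=p\ln\frac{p}{\sigma(b)}+(1-p)\ln\frac{1-p}{1-\sigma(b)}\\
&=p(a-b)+\ln\frac{1+e^b}{1+e^a}
=p(a-b)+\ln\bigl(1-p+pe^{b-a}\bigr).
\end{aligned}\tag{1}
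$$

Exchanging the two classes gives $\ell(-b,-a)=\ell(b,a)$. Also,

$$
\ell(a,a)=0,\qquad \partial_b\ell=\sigma(b)-\sigma(a),\qquad 0<\partial_b^2\ell=\sigma'(b)\le\tfrac14. \tag{2}
$$

For a teacher weight $\theta_t$, the distillation risk (written $R_n^{\rm dis}$ by Xue et al.) and the student's training dynamics are

$$
R(\theta)=\sum_{i=1}^n\ell\bigl((B^T\theta)_i,(A^T\theta_t)_i\bigr),
\qquad \frac{d\theta_s}{d\tau}=-\nabla R(\theta_s).
$$

By (2), $R$ is nonnegative and convex, and its gradient is Lipschitz, so the flow exists for all $\tau\ge0$. Along the flow $dR/d\tau=-\|\nabla R\|^2$. Hence $R(\theta_s(\tau))$ decreases to a limit $R_\infty$, the loss at the end of training.

A two-sample case study shows what a bound on $R_\infty$ must depend on. For $\lambda\ge1$ and $0<u<1$, take

$$
A=\lambda^{-1/2}\bigl(\sqrt{1-u^2},\ u\bigr),\qquad B=\lambda^{-1/2}(1,\ 0).
$$

Then $AA^T=BB^T=1/\lambda$. The symmetric matrix $A^TA-B^TB$ has trace $0$ and determinant $-u^2/\lambda^2$, so its norm is $\eta=u/\lambda$. Every student has logit $0$ on the second sample. Therefore

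$$
R_\infty\ge\ell\bigl(0,\sqrt\lambda\,\eta\,\theta_t\bigr). \tag{3}
$$

The obstruction here is the product of a conditioning factor, the gap between the Gram matrices, and the size of the teacher. *Does this product control the loss for all data?*

## 4 Proposed Approach

### 4.1 Shared Coefficients

The teacher and student weights lie in different spaces, but their training samples have the same indices. We can therefore transfer a teacher through its coefficients on the samples. If $\theta_t=Av$, consider the student $w=Bv$. The two vectors of logits differ by

$$
B^Tw-A^T\theta_t=(B^TB-A^TA)\,v.
$$

The matrix on the right is exactly the one that the theorem assumes to be small.

### 4.2 The Distillation Bound

Set $\phi(0)=0$ and, for $x>0$,

$$
\phi(x)=\frac{x}{1-e^{-x}}-1-\ln\frac{x}{1-e^{-x}}.
$$

This function is continuous at $0$.

**Theorem 1** (Xue et al., 2023). *Let $\|\theta_t\|\le1$. Suppose that $AA^T$, $BB^T$ and their inverses always have norm at most $\lambda$, and that*

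$$
\Pr\bigl[\|A^TA-B^TB\|\le(1-\gamma)\epsilon\bigr]\ge1-\delta.
$$

*Then, with probability at least $1-\delta$, gradient flow from any initialization satisfies*

$$
R_\infty\le n\,\phi(\epsilon^\star),\qquad \epsilon^\star=\lambda^{1.5}(\lambda^2+1)(1-\gamma)\epsilon.
$$

The proof is in Appendix A, and Appendix B compares it with the original.

The original statement asks for an initial loss of at most $q$, which we do not need. It also leaves the teacher's scale implicit: the normalization $\|\theta_t\|=1$ is made inside the original proof. Some such restriction is necessary. In the case study, take $\gamma=\delta=0$, $\epsilon=\eta$ and $\theta_t=1/(\sqrt\lambda\,\eta)$. Then (3) gives $R_\infty\ge\ell(0,1)>0$, whereas $2\phi(\epsilon^\star)\to0$ as $u\to0$.

### 4.3 Implications

The same proof covers teachers of every norm under weaker assumptions on the data.

**Corollary 1.** *If $\|(AA^T)^{-1}\|\le\lambda$ and $\|A^TA-B^TB\|\le\eta$, then for every teacher and every initialization,*

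$$
R_\infty\le\min\Bigl\{n\,\phi(x),\ \frac{x^2}{8}\Bigr\},\qquad x=\sqrt\lambda\,\eta\,\|\theta_t\|.
$$

In the setting of Theorem 1, the total loss over all $n$ samples is thus at most $\lambda(1-\gamma)^2\epsilon^2/8$ with probability at least $1-\delta$.

The constant $1/8$ is optimal. Fix $\lambda$ and $\theta_t>0$ in the case study and let $u\to0$. By (2) and Taylor's theorem, the lower bound (3) equals $\frac12\sigma'(\xi)x^2$ for some $\xi\in(0,x)$. This is $(1+o(1))\,x^2/8$.

## 5 Conclusion and Future Work

Reusing the teacher's sample coefficients turns closeness of Gram matrices directly into closeness of logits, and elementary convexity then gives the distillation bound. Like the original theorem, our results concern training loss and take the relation between $\gamma$ and the Gram matrices as a hypothesis. Deriving that relation from a data model, and passing to test error, are natural next steps.

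## Appendix A: Proof of Theorem 1

**Lemma 1.** *If $|a-b|\le x$, then $\ell(b,a)\le\phi(x)$.*

*Proof.* The case $x=0$ is immediate. Otherwise put $h=x/(1-e^{-x})>x$ and $p=\sigma(a)$. By exchanging the classes, assume $b\le a$. By (2), $\ell(\cdot,a)$ is decreasing to the left of $a$. So (1) and $\ln y\le y-1$ give

$$
\ell(b,a)\le\ell(a-x,a)=px+\ln(h-px)-\ln h\le h-1-\ln h=\phi(x).\qquad\square
$$

*Proof of Theorem 1.* Put $\eta=(1-\gamma)\epsilon$ and work on the event $\|A^TA-B^TB\|\le\eta$, which has probability at least $1-\delta$. Define

$$
v=A^T(AA^T)^{-1}\theta_t,\qquad w=Bv.
$$

Then $Av=\theta_t$ and $\|v\|^2=\theta_t^T(AA^T)^{-1}\theta_t\le\lambda\|\theta_t\|^2$, so

$$
\|B^Tw-A^T\theta_t\|=\|(B^TB-A^TA)v\|\le\sqrt\lambda\,\eta\,\|\theta_t\|. \tag{4}
$$

The right side is at most $\epsilon^\star$, because $\|\theta_t\|\le1$ and $\lambda^2\ge\|AA^T\|\,\|(AA^T)^{-1}\|\ge1$. Applying Lemma 1 to each coordinate gives $R(w)\le n\,\phi(\epsilon^\star)$.

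By convexity of $R$, at every time $\tau$,

$$
\frac{d}{d\tau}\,\frac12\|\theta_s-w\|^2=\langle\nabla R(\theta_s),\,w-\theta_s\rangle\le R(w)-R(\theta_s)\le R(w)-R_\infty. \tag{5}
$$

If the constant on the right were negative, the squared distance would eventually become negative. Hence $R_\infty\le R(w)\le n\,\phi(\epsilon^\star)$. $\square$

*Proof of Corollary 1.* Inequalities (4) and (5) use only the hypotheses of the corollary. They give $\|B^Tw-A^T\theta_t\|\le x$ and $R_\infty\le R(w)$. Lemma 1 gives $R(w)\le n\phi(x)$. Taylor's theorem and (2) give $\ell(b,a)\le(b-a)^2/8$, and summing over the samples gives $R(w)\le x^2/8$. $\square$

**Remark.** Xue et al. write the final loss as $R_n^{\rm dis}(\theta_s(+\infty))$, and their proof, like ours, bounds the limit of the losses. The weights also converge, so this notation can be read literally.

To see this, note that $\ell(b,a)\to\infty$ as $|b|\to\infty$, by (2). The loss therefore attains its minimum over the closed subspace of logit vectors $\{B^T\theta\}$. Inequality (5) holds for every $w$. For a minimizer $w$, it shows that $R_\infty=\min R$ and that $\|\theta_s(\tau)-w\|$ is nonincreasing. The trajectory is thus bounded and has a limit point $\bar\theta$ as $\tau\to\infty$, which is a minimizer by continuity. The distance to $\bar\theta$ is nonincreasing and tends to zero along a subsequence, so $\theta_s(\tau)\to\bar\theta$.

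## Appendix B: Comparison with the Original Proof

| Step | Xue et al. (2023), Appendix A | This paper |
|---|---|---|
| Find a good student | Take the least-squares student, factor its residual through a projection identity, and estimate four matrix norms using the conditioning of both modalities. | Take $w=Bv$ where $Av=\theta_t$, and apply the hypothesis once in (4). |
| Pass from logits to loss | Maximize over $b$, change variables, solve for the critical point in $a$, evaluate there, and match the result with that for the opposite sign. | Move $b$ to the endpoint and apply $\ln y\le y-1$ once. |
| Analyze training | Import Theorem A.2 and Corollary A.1 of Phuong & Lampert, modify the latter for a nonzero comparison loss, and integrate a differential inequality. | Use plain convexity in (5) and the fact that a squared distance is nonnegative. |

The original route additionally indicates an exponential rate in time, with an unspecified constant. That rate is not part of the theorem, and we do not reprove it.
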